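# The communication complexity of distributed minimax optimization with unbalanced dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many distributed minimax problems have a minimization variable of dimension $n_x$ and a maximization variable of much smaller dimension $n_y$. The PANDA method (Xiao et al., 2025) exploits this structure, but it converges only locally and sends $n_xn_y$ numbers per client in each iteration. We determine when this product is necessary. We give a globally convergent randomized method that uses $\tilde O((n_x+n_y^2)\sqrt\kappa)$ bits per client in total, where $\kappa$ is the condition number of the $x$-block alone. The coupling may be nonlinear, the dependence on $y$ may be nonsmooth, and the clients need not be similar. We then prove that every deterministic protocol needs $\Omega(n_xn_y)$ bits when $n_x\gtrsim n_y^2$, even for quadratics with $\kappa=1$ at inverse-polynomial accuracy. For bounded $\kappa$, the complexity in this regime is therefore $\tilde\Theta(n_x)$ with randomness and $\tilde\Theta(n_xn_y)$ without it.

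**Keywords** Distributed optimization · Minimax optimization · Communication complexity · Sketching

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{n_x}}\ \max_{y\in\mathcal Y}\ f(x,y)\overset{\rm def}{=}\frac1m\sum_{i=1}^m f^i(x,y),\qquad \mathcal Y\subset\mathbb R^{n_y},\quad n_x\gg n_y, \tag{1}$$

where client $i$ holds the convex-concave function $f^i$ and communicates with a server. Such unbalanced dimensions arise in AUC maximization, in worst-group risk minimization and in learning under constraints. We write $\kappa$ for the condition number in $x$ at fixed $y$. It can be far smaller than the condition number $\kappa_g$ of the whole problem.

First-order methods send $O(n_x)$ numbers per round, and their round counts depend on the small block. Extragradient needs $\tilde O(\kappa_g)$ rounds, which improves when the full local Hessians are similar (Beznosikov et al., 2021). Cutting planes in $y$ replace $\kappa_g$ by $n_y\sqrt\kappa$ (Gladin et al., 2021). Fomin and Gasnikov (2026) recently reduced this count to $\tilde O(n_y+\sqrt{n_y\kappa})$. They also remove $n_y$ from the number of $x$-gradients, at the price of polynomial dependence on a condition number $\chi$ of the coupling.

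Second-order methods use fewer rounds and longer messages. When the local Hessians $\nabla^2_{xx}f^i$ are similar, PANDA (Xiao et al., 2025) converges locally at a rate that is free of condition numbers. To do so it transmits the $n_x\times n_y$ blocks $\nabla^2_{xy}f^i$, so its messages have the size of a gradient only if $n_y=O(1)$.

Each of these methods pays either for the conditioning of the coupling or for about $n_y$ vectors of length $n_x$. This raises the question: *can a problem with unbalanced dimensions be solved with no more communication than minimization over $x$ alone?*

We show that it can, and that randomness is necessary. Table 1 summarizes the results.

**Table 1** Total communication per client, up to logarithmic factors. For methods analyzed in an oracle model, each $x$-gradient counts as one message.

| Method | Communication | Scope |
|---|---|---|
| Extragradient | $n_x\kappa_g$ | global, smooth and strongly concave |
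| PANDA | $n_xn_y$ | local, similar $xx$-Hessians |
| Gladin et al. (2021) | $n_xn_y\sqrt\kappa$ | global |
| Fomin and Gasnikov (2026) | $n_x(n_y+\sqrt{n_y\kappa})$ | global |
| Fomin and Gasnikov (2026) | $n_x\sqrt{\kappa+\chi}+n_y^2\sqrt{1+\chi}$ | global, strongly concave |
| **Theorem 4.1** | $(n_x+n_y^2)\sqrt\kappa$ | global, randomized |
| **Theorem 4.4** | $n_x+\kappa\, n_y^{3/2}n_x^{1/2}$ | Newton step, similar $xx$-Hessians, randomized |
| **Theorem 5.1** | $\Omega(n_xn_y)$ | all deterministic protocols, $n_x\gtrsim n_y^2$ |

### 1.1 Contribution

We prove three results.

(a) We introduce SEAL (Sketched Envelopes for minimAx Learning). It solves (1) while exchanging only $\tilde O(\sqrt\kappa)$ vectors of length $n_x$, as many as accelerated gradient descent needs when there is no $y$. A random projection of the $x$-gradients destroys concavity in $y$. We show that each client can restore concavity without communication, and that the repair changes the problem very little.

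(b) Under the similarity condition of PANDA, we compute a Newton direction in $O(\log(1/\epsilon))$ rounds without transmitting the mixed Hessians. If $n_x\ge\kappa^2n_y^3$, every message has $O(n_x)$ entries.

(c) We prove an $\Omega(n_xn_y)$ lower bound for deterministic protocols, with no restriction on the messages, the rounds or the local computation. PANDA solves the hard instances in one iteration, so its communication on them is optimal among deterministic methods, up to the word length.

For quadratic objectives, the bound in (a) can also be obtained by sketched preconditioning (Rokhlin & Tygert, 2008; Pilanci & Wainwright, 2016). What is new is the global guarantee for arbitrary convex-concave coupling.

Bit complexity has been studied for convex minimization (Tsitsiklis & Luo, 1987; Alistarh & Korhonen, 2021) and for regression (Vempala et al., 2020; Li et al., 2023; Ghadiri et al., 2024). The results closest to (c) concern rank. Chu and Schnitger (1991) treat exact singularity, where nonzero singular values may be exponentially small. Zhang et al. (2015) separate deterministic from randomized protocols for estimating the number of large eigenvalues. Neither quantity can be read from one approximate solution.

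**Organization** Section 2 gives the model and two standard tools. Section 3 analyzes sketched games, Sect. 4 presents the methods, and Sect. 5 gives the lower bounds. Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and assumptions

We use $\|\cdot\|$ for the Euclidean and spectral norms, and we assume $1\le n_y\le n_x$. The set $\mathcal Y$ is a known convex body, scaled to lie in the unit ball.

**Assumption 2.1** The following hold for all $i$, $x\in\mathbb R^{n_x}$ and $y\in\mathcal Y$.

1. $f^i(\cdot,y)$ is convex with $L$-Lipschitz gradient, and $f(\cdot,y)$ is $\mu$-strongly convex.
2. $f^i(x,\cdot)$ is concave.
3. $f^i(x,\cdot)$ and $\nabla_xf^i(x,\cdot)$ are $G(1+\|x\|^2)$-Lipschitz, and $\|\nabla_xf^i(0,y)\|\le G$.

We set $\kappa=L/\mu$. The constant $G$ will appear only inside logarithms. The server has no input and must output an *$\epsilon$-solution*, meaning a pair $(\hat x,\hat y)$ with

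$$\max_{y\in\mathcal Y}f(\hat x,y)-\min_xf(x,\hat y)\le\epsilon .$$

The *cost* of a protocol is the worst-case number of bits, in both directions, on the busiest link between a client and the server. As usual in communication complexity, local computation is free, and randomized protocols use shared random bits.

Let

$$P=2+m+n_x+(L+G)(1/\mu+1/\epsilon),\qquad \Lambda=\log P,\qquad \tau=P^{-c},$$

where $c$ is a large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$. A quantity is *bounded* if it is at most $P^{O(1)}$. It is *negligible*, written $\mathrm{negl}$, if it is at most $P^{O(1)}\tau$. In both cases the exponent is absolute and independent of $c$.

To *average* bounded vectors, the clients send them rounded, and the server returns their mean to accuracy $\tau$. This costs $O(\Lambda)$ bits per coordinate. Any function of the returned vectors is then known exactly to all parties.

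### 2.2 Sketching and cutting planes

A *sketch* is a matrix $S\in\mathbb R^{s\times n_x}$ with independent entries uniform on $\{\pm1/\sqrt s\}$. It always satisfies $\|S\|\le\sqrt{n_x}$.

**Lemma 2.2** (Achlioptas, 2003) *For fixed $w$ and $\vartheta\in(0,1/2)$, we have $|\|Sw\|^2-\|w\|^2|\le\vartheta\|w\|^2$ with probability at least $1-2e^{-s\vartheta^2/8}$.*

We also use the center-of-gravity method with the accuracy certificates of Nemirovski et al. (2010).

**Lemma 2.3** *Let $\mathcal W\subset\mathbb R^d$ be a convex body of bounded diameter. There is a deterministic rule that queries $O(d\Lambda)$ interior points $w_t$, receives arbitrary bounded vectors $V_t$ in reply, and outputs convex weights $p_t$ with*

$$\max_{w\in\mathcal W}\sum_tp_t\langle V_t,w_t-w\rangle\le\mathrm{negl}.$$

## 3 The analysis framework of sketched games

Let $\theta=1/200$ and $h=\lceil\log_2(n_y+2)\rceil$. In the design and analysis of SEAL we multiply all $f^i$ and $\epsilon$ by a common factor, so that

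$$L=\theta/(4h),\qquad 1/\mu=800h\kappa. \tag{2}$$

The rescaled values of $G$, $1/\mu$ and $1/\epsilon$ are bounded.

Fix a bounded point $z\in\mathbb R^{n_x}$ known to all parties, and define

$$a^i(y)=f^i(z,y),\qquad g^i(y)=\nabla_xf^i(z,y).$$

Let $a$ and $g$ be their averages over $i$. The natural compression of $f^i$ near $z$ is

$$\ell^i(\xi,y)=a^i(y)+\langle Sg^i(y),\xi\rangle,\qquad \xi\in\mathbb R^s .$$

This function need not be concave in $y$, because $g^i$ is nonlinear. However, $g^i$ can be nonlinear only to the extent that $a^i$ is curved. For $y,y'\in\mathcal Y$, $p\in[0,1]$ and $\bar y=py+(1-p)y'$, put

$$w^i=pg^i(y)+(1-p)g^i(y')-g^i(\bar y),\qquad \gamma^i=a^i(\bar y)-pa^i(y)-(1-p)a^i(y').$$

**Lemma 3.1** *Under Assumption 2.1, we have $\|w^i\|^2\le2L\gamma^i$.*

The vectors $w^i$ depend on only $2n_y+1$ parameters, so a sketch with $\tilde O(n_y)$ rows preserves all of these inequalities up to a constant. This keeps $\ell^i$ close to its concave envelope.

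Let $\Xi\subset\mathbb R^s$ be the centered ball of radius $\sqrt{n_x}(G+L\|z\|)$, which contains every $Sg(y)$. Assumption 2.1 gives a known bounded $M$ such that $\ell^i(\xi,\cdot)$ is $M$-Lipschitz for all $\xi\in\Xi$. We define the *sketched envelope* and the *sketched game* by

$$u^i(\xi,y)=\sup_\pi\big\{\mathbb E_{y'\sim\pi}\,\ell^i(\xi,y')-M\|y-\bar y_\pi\|\big\},\qquad F(\xi,y)=\frac1m\sum_{i=1}^mu^i(\xi,y)+\frac12\|\xi\|^2. \tag{3}$$

Here $\pi$ ranges over finitely supported distributions on $\mathcal Y$, and $\bar y_\pi$ is the mean of $\pi$. Client $i$ can form $u^i$ without communication.

**Theorem 3.2** *Under Assumption 2.1, each $u^i$ is convex-concave with a bounded Lipschitz constant. For some $s=O(n_y\Lambda)$, the following holds with probability at least $1-\tau$. Every $\hat y\in\mathcal Y$ that maximizes $\min_{\xi\in\Xi}F(\xi,\cdot)$ up to negligible error satisfies*

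$$a(\hat y)-\frac{1-\theta}2\|g(\hat y)\|^2\ \ge\ \max_{y\in\mathcal Y}\Big\{a(y)-\frac{1+\theta}2\|g(y)\|^2\Big\}-\mathrm{negl}. \tag{4}$$

A step along $-g(\hat y)$ can greatly increase $\Phi(x)=\max_yf(x,y)$. We therefore measure progress by the Moreau envelope

$$e(x)=\min_{x'}\big\{\Phi(x')+\tfrac12\|x'-x\|^2\big\}.$$

**Lemma 3.3** *If (4) holds, then $g=g(\hat y)$ satisfies, for all $x$,*

$$e(z-g)\le e(x)+\langle g,z-x\rangle-\tfrac14\|g\|^2+\mathrm{negl}. \tag{5}$$

An inequality of this type suffices for acceleration, as in proximal methods with relative errors (Monteiro & Svaiter, 2013).

## 4 Sketched methods for distributed minimax optimization

### 4.1 The SEAL algorithm

Each iteration solves the sketched game with short messages and then averages one gradient.

**Algorithm 1** SEAL

> **procedure** Step($z$)
> 1. Draw a fresh sketch $S$. Client $i$ forms $u^i$ by (3).
> 2. Run Lemma 2.3 on $\Xi\times\mathcal Y$. Answer each query $(\xi_t,y_t)$ by averaging the vectors $(\xi_t+\partial_\xi u^i,\,-\partial_yu^i)$ at that point. Set $\hat y=\sum_tp_ty_t$.
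> 3. Average the gradients $\nabla_xf^i(z,\hat y)$ to obtain $\hat g$. Return $(\hat y,\hat g)$.
>
> **main**
> 1. Set $x=0$ and $T=\lceil8/\sqrt\mu\rceil$.
> 2. Repeat the following $\lceil\log_4(1/\tau)\rceil$ times. Set $v=x$, and for $t=0,\dots,T-1$:
>    - set $\alpha=2/(t+2)$ and $z=(1-\alpha)x+\alpha v$;
>    - compute $(\hat y,\hat g)=\mathrm{Step}(z)$;
>    - set $x\leftarrow z-\hat g$ and $v\leftarrow v-\hat g/(2\alpha)$.
> 3. Compute $(\hat y,\hat g)=\mathrm{Step}(x)$ and output $(x,\hat y)$.

### 4.2 Convergence analysis of SEAL

**Theorem 4.1** *Under Assumption 2.1, SEAL outputs an $\epsilon$-solution with probability at least $1-1/P$. Each client exchanges $O(\sqrt{\kappa\log(2n_y)}\,\Lambda)$ vectors of length $n_x$, and the total cost in bits is*

$$O\Big(\sqrt{\kappa\log(2n_y)}\,\big(n_x\Lambda^2+n_y^2\Lambda^5\big)\Big)=\tilde O\big((n_x+n_y^2)\sqrt\kappa\big).$$

For $n_x\ge n_y^2$, this improves on the bound $n_x(n_y+\sqrt{n_y\kappa})$ by a factor between $\sqrt{n_y}$ and $n_y$, up to logarithms.

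**Remark 4.2** Theorem 4.1 concerns bits. SEAL uses $\tilde O(n_y\sqrt\kappa)$ rounds, and in general evaluating (3) may take time exponential in $n_y$. If $\nabla_xf^i$ is affine in $y$, then $u^i=\ell^i$ on $\Xi\times\mathcal Y$ and no envelope has to be computed. This covers AUC maximization, worst-group risk and Lagrangians.

For comparison, we record the bit cost of the nested scheme of Gladin et al. (2021).

**Proposition 4.3** *Under Assumption 2.1, a deterministic protocol finds an $\epsilon$-solution at cost $\tilde O(n_xn_y\sqrt\kappa)$.*

### 4.3 Extension to similar Hessians

In the setting of PANDA, the dependence on $\kappa$ can be moved to a lower-order term. Suppose the $f^i$ are twice differentiable, and consider the Newton system at a given point:

$$\mathcal Hd^*=\nabla f,\qquad \mathcal H=\begin{bmatrix}H_{xx}&H_{xy}\\H_{xy}^\top&H_{yy}\end{bmatrix}.$$

Let $\Sigma=H_{xy}^\top H_{xx}^{-1}H_{xy}-H_{yy}$, $\mathcal D=\mathrm{diag}(H_{xx},\Sigma)$ and $\|d\|_{\mathcal D}^2=d^\top\mathcal Dd$. In this subsection we count real numbers, as Xiao et al. (2025) do.

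**Theorem 4.4** *Suppose that $\mu I\preceq H_{xx}\preceq LI$, that $H_{yy}\prec0$, and that the local Hessian of client 1 satisfies $\frac12H_{xx}\preceq H^1_{xx}\preceq\frac32H_{xx}$. For $\epsilon\le1/2$, a randomized protocol computes $d$ with $\|d-d^*\|_{\mathcal D}\le\epsilon\|d^*\|_{\mathcal D}$ with probability at least $0.99$. It uses $O(\log(1/\epsilon))$ rounds, and each client exchanges*

$$O\big(n_x\log(1/\epsilon)+\kappa\,n_y^{3/2}n_x^{1/2}\big)$$

*numbers.*

For an unconstrained quadratic objective, one such solve gives the saddle point from any starting point.

## 5 Lower bounds

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $n_x\ge Cn_y^2$, $L=\mu=1$, $G\ge mn_x$ and $\epsilon\le n_x^{-5}$, and let $\mathcal Y$ be the unit ball. Then:*

1. *Every deterministic protocol that finds an $\epsilon$-solution has cost $\Omega(n_xn_y)$.*
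2. *Every randomized protocol that does so with probability at least $2/3$ has cost $\Omega(n_x)$.*

*Both bounds hold for strongly-convex-strongly-concave quadratics with $\nabla^2_{xx}f^i=I$ for all $i$.*

The second bound is a standard counting argument. The first rests on the hardness of a singularity test with a polynomial gap.

**Lemma 5.2** *Let $n\ge Ck^2$. Alice holds $A\in\{0,1\}^{n\times k}$ and Bob holds $B\in\{0,1\}^{n\times k}$. For $k\ge2$, a deterministic protocol needs more than $(k-1)\lfloor n/8\rfloor$ bits to distinguish the cases*

$$\text{(i) } A-B\text{ has a zero column},\qquad\text{(ii) }\sigma_{\min}(A-B)\ge\frac1{4nk^{3/2}}.$$

The proof starts from the adversary of Raz and McKenzie (1999), which Loff and Mukhopadhyay (2019) adapted to equality. It keeps columns of $A$ and $B$ equal until too much is known about them, and then makes them differ. Doing so changes the columns that were separated earlier. The result is a triangular system, which may be exponentially ill-conditioned. Our addition is a way to control these changes. Either they grow only additively, or the adversary can increase a Gram determinant by a large factor, and the second event cannot happen often.

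Combining Theorems 4.1 and 5.1 with Proposition 4.3 answers the question of Sect. 1.

**Corollary 5.3** *In the setting of Theorem 5.1, and more generally with $\mu=1\le L=O(1)$, the communication complexity of (1) under Assumption 2.1 is $\tilde\Theta(n_x)$ for randomized protocols and $\tilde\Theta(n_xn_y)$ for deterministic protocols.*

## 6 Conclusion

When $n_y\lesssim\sqrt{n_x}$, a randomized method solves a distributed minimax problem with the communication of accelerated minimization over $x$, up to logarithms. A deterministic method must pay for the equivalent of a full mixed Hessian, even when $\kappa=1$.

Our lower bounds do not address the dependence on $\kappa$ or the term $n_y^2$. We also do not know whether Theorem 4.1 can be achieved with polynomial local computation for general coupling, or whether $\kappa$ can be removed from Theorem 4.4.

## Appendix A The proof of Lemma 2.3

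Let $w_t$ be the centroid of $\mathcal W_t=\{w\in\mathcal W:\langle V_j,w-w_j\rangle\le0\text{ for all }j<t\}$. If some $V_t$ is zero, put all the weight on that index. Otherwise, each cut retains at most a fraction $1-1/\mathrm e$ of the volume (Grünbaum, 1960). After $\lceil3d\ln(1/\tau)\rceil$ cuts, less than a fraction $\tau^d$ remains.

For every $w\in\mathcal W$, some point of $(1-\tau)w+\tau\mathcal W$ has therefore been cut off. Hence

$$\min_t\langle V_t,w_t-w\rangle\le\tau\,\mathrm{diam}(\mathcal W)\max_t\|V_t\|.$$

The minimax theorem gives the weights $p_t$. □

## Appendix B The proofs of Sect. 3

### B.1 The proof of Lemma 3.1

For any $d$, we apply convexity in $x$, concavity in $y$ and smoothness in $x$, in that order:

$$\begin{aligned}p\big[a^i(y)+\langle g^i(y),d\rangle\big]+(1-p)\big[a^i(y')+\langle g^i(y'),d\rangle\big]&\le pf^i(z+d,y)+(1-p)f^i(z+d,y')\\&\le f^i(z+d,\bar y)\\&\le a^i(\bar y)+\langle g^i(\bar y),d\rangle+\tfrac L2\|d\|^2.\end{aligned}$$

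Thus $\langle w^i,d\rangle-\frac L2\|d\|^2\le\gamma^i$. Take $d=w^i/L$. □

### B.2 The proof of Theorem 3.2

The function $u^i(\cdot,y)$ is a supremum of affine functions with bounded slopes. The expression maximized in (3) is jointly concave in $(\pi,y)$ and $M$-Lipschitz in $y$. This proves the first claim.

**Step 1: the sketch.** We use a net argument, as in random projections of manifolds (Baraniuk & Wakin, 2009). The $m+1$ maps $y\mapsto g(y)$ and $(y,y',p)\mapsto w^i$ are bounded and have bounded Lipschitz constants. Their domains have $\tau$-nets of size $O(1/\tau)^{2n_y+1}$. Apply Lemma 2.2 with $\vartheta=\theta/2$ at every net point, and use $\|S\|\le\sqrt{n_x}$ between net points. For $s=O(n_y\Lambda)$, with probability at least $1-\tau$,

$$\big|\|Sw\|^2-\|w\|^2\big|\le\tfrac\theta2\|w\|^2+\mathrm{negl} \tag{6}$$

for every $w$ in the range of any of these maps. We assume (6) from now on.

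**Step 2: approximate concavity.** By Young's inequality, (6) and Lemma 3.1,

$$\begin{aligned}p\ell^i(\xi,y)+(1-p)\ell^i(\xi,y')-\ell^i(\xi,\bar y)&=\langle Sw^i,\xi\rangle-\gamma^i\\&\le L\|\xi\|^2+\frac{\|Sw^i\|^2}{4L}-\frac{\|w^i\|^2}{2L}\le L\|\xi\|^2+\mathrm{negl}.\end{aligned} \tag{7}$$

**Step 3: the envelope.** We use the stability argument for approximately convex functions (Hyers & Ulam, 1952; Cholewa, 1984). Fix $\xi\in\Xi$ and $\pi$. By Carathéodory's theorem in $\mathbb R^{n_y+1}$, we may assume that $\pi$ has at most $n_y+2$ atoms, without changing $\bar y_\pi$ or $\mathbb E_\pi\ell^i(\xi,\cdot)$.

Pair up the atoms and merge each pair at its barycenter. By (7), this lowers the expectation by at most $L\|\xi\|^2+\mathrm{negl}$. After $h$ repetitions only the atom $\bar y_\pi$ remains. Since $hL=\theta/4$,

$$\mathbb E_\pi\ell^i(\xi,\cdot)\le\ell^i(\xi,\bar y_\pi)+\tfrac\theta4\|\xi\|^2+\mathrm{negl}.$$

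For $y\in\mathcal Y$ we also have $\ell^i(\xi,\bar y_\pi)-M\|y-\bar y_\pi\|\le\ell^i(\xi,y)$. Taking the point mass at $y$ for the lower bound, we obtain

$$\ell^i\le u^i\le\ell^i+\tfrac\theta4\|\xi\|^2+\mathrm{negl}\quad\text{on }\Xi\times\mathcal Y.$$

**Step 4: the game.** Average over $i$ and minimize over $\xi$, using $\xi=-Sg(y)$ for the upper bound:

$$a(y)-\tfrac12\|Sg(y)\|^2\le\min_{\xi\in\Xi}F(\xi,y)\le a(y)-\tfrac{1-\theta/2}{2}\|Sg(y)\|^2+\mathrm{negl}.$$

Apply the right inequality at $\hat y$ and the left one at an arbitrary $y$. Then (6) and $(1-\theta/2)^2\ge1-\theta$ give (4). □

### B.3 The proof of Lemma 3.3

The function $e$ is convex with $1$-Lipschitz gradient. Put $b=a(\hat y)-\frac12\|g\|^2$ and $\Delta=e(z)-b$. Since $\Phi(x')\ge a(\hat y)+\langle g,x'-z\rangle$ for all $x'$, we have

$$e(x)\ge b+\langle g,x-z\rangle\quad\text{for all }x. \tag{8}$$

Comparing (8) with the smoothness bound for $e$ at $x=z+g-\nabla e(z)$ gives

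$$\|g-\nabla e(z)\|^2\le2\Delta. \tag{9}$$

Let $(x^\circ,y^\circ)$ be a saddle point of $f(x,y)+\frac12\|x-z\|^2$, and let $g^\circ=g(y^\circ)$. Then $\nabla e(z)=z-x^\circ=\nabla_xf(x^\circ,y^\circ)$, so $\|g^\circ\|\le(1+L)\|\nabla e(z)\|$. With (9) and $L\le\theta$, this gives $\|g^\circ\|^2\le3\|g\|^2+5\Delta$. Moreover,

$$e(z)\le f(z-g^\circ,y^\circ)+\tfrac12\|g^\circ\|^2\le a(y^\circ)-\tfrac{1-\theta}2\|g^\circ\|^2.$$

Applying (4) at $y^\circ$, we get

$$\Delta\le\tfrac\theta2\|g\|^2+\theta\|g^\circ\|^2+\mathrm{negl}\le\tfrac{7\theta}2\|g\|^2+5\theta\Delta+\mathrm{negl}.$$

Since $\theta=1/200$, it follows that

$$\Delta\le\tfrac1{40}\|g\|^2+\mathrm{negl}. \tag{10}$$

Finally, smoothness, Young's inequality, (9) and (10) give

$$\begin{aligned}e(z-g)&\le e(z)-\tfrac12\|g\|^2+\langle g-\nabla e(z),g\rangle\\&\le b+5\Delta-\tfrac38\|g\|^2\le b-\tfrac14\|g\|^2+\mathrm{negl}.\end{aligned}$$

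Together with (8), this is (5). □

## Appendix C The proofs of Sect. 4

### C.1 The proof of Theorem 4.1

**One call to Step.** Suppose $z$ is bounded, and let $\hat\xi=\sum_tp_t\xi_t$. Since $F$ is convex-concave, Lemma 2.3 gives, for all $w=(\xi,y)\in\Xi\times\mathcal Y$,

$$F(\hat\xi,y)-F(\xi,\hat y)\le\sum_tp_t\langle V_t,w_t-w\rangle+\mathrm{negl}\le\mathrm{negl}.$$

The first error term accounts for rounding. Hence $\hat y$ maximizes $\min_\xi F(\xi,\cdot)$ up to negligible error. By Theorem 3.2 and Lemma 3.3, inequality (5) holds with probability at least $1-\tau$. For bounded $x$ it also holds with $\hat g$ in place of $g$.

The number of calls is bounded and each uses a fresh sketch. For large $c$, all calls therefore succeed with probability at least $1-1/P$.

**The outer loop.** Let $x^*$ minimize $\Phi$, so that $\|x^*\|\le G/\mu$. Strong convexity and $\mu\le1$ give

$$E(x)\overset{\rm def}{=}e(x)-\Phi(x^*)\ge\tfrac\mu4\|x-x^*\|^2,\qquad E(x^*)=0.$$

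Index the iterates of one repetition by $t$, and apply (5) with $x=(1-\alpha_t)x_t+\alpha_tx^*$. Since $z_t-x=\alpha_t(v_t-x^*)$, convexity of $e$ and the update of $v$ give

$$E(x_{t+1})+\alpha_t^2\|v_{t+1}-x^*\|^2\le(1-\alpha_t)E(x_t)+\alpha_t^2\|v_t-x^*\|^2+\mathrm{negl}.$$

Divide by $\alpha_t^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$. For $1\le t\le T$,

$$\frac{\mu(t+1)^2}{16}\|x_t-x^*\|^2+\|v_t-x^*\|^2\le\|x_0-x^*\|^2+\mathrm{negl}.$$

In particular, $\|x_T-x^*\|^2\le\frac14\|x_0-x^*\|^2+\mathrm{negl}$. By induction all iterates have norm $O((1+G/\mu)/\sqrt\mu)$, which justifies the boundedness assumed above. After the last repetition, $\|x-x^*\|^2$ is negligible.

**The output.** In the final call we have $z=x$, so $\|\nabla e(z)\|^2\le\|z-x^*\|^2$ is negligible. By (9) and (10),

$$\|g\|^2\le2\|\nabla e(z)\|^2+4\Delta\le\tfrac1{10}\|g\|^2+\mathrm{negl}.$$

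Thus $\|g\|^2$ and $\Delta$ are negligible, and

$$\min_{x'}f(x',\hat y)\ge a(\hat y)-\frac{\|g\|^2}{2\mu}\ge e(z)-\Delta-\frac{\|g\|^2}{2\mu}\ge\Phi(x^*)-\mathrm{negl}.$$

Near $x^*$ the function $\Phi$ has a bounded Lipschitz constant, so $\Phi(x)\le\Phi(x^*)+P^{O(1)}\sqrt\tau$. For large $c$ the output is an $\epsilon$-solution.

**The cost.** By (2), there are $O(\sqrt{h\kappa}\,\Lambda)$ calls to Step. Each averages one vector of length $n_x$ and $O(n_y\Lambda^2)$ vectors of length $O(n_y\Lambda)$, at $O(\Lambda)$ bits per coordinate. □

### C.2 The proof of Proposition 4.3

Run Lemma 2.3 on $\mathcal Y$. At the query $y_t$, run the main loop of Algorithm 1 with $\mathcal Y$ replaced by $\{y_t\}$. No sketch is needed, since (4) is then trivial. At cost $\tilde O(n_x\sqrt\kappa)$, this gives a bounded $x_t$ with $f(x_t,y_t)\le\min_xf(x,y_t)+\mathrm{negl}$. Reply with the average of the vectors $-\partial_yf^i(x_t,y_t)$.

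Let $(\hat x,\hat y)=\sum_tp_t(x_t,y_t)$. For all $x$ and $y$,

$$f(\hat x,y)\le\sum_tp_tf(x_t,y_t)+\mathrm{negl}\le\sum_tp_tf(x,y_t)+\mathrm{negl}\le f(x,\hat y)+\mathrm{negl}.$$

There are $O(n_y\Lambda)$ queries, which gives the stated cost. □

### C.3 The proof of Theorem 4.4

Write $n=n_x$, $k=n_y$, $B=H_{xy}$ and $W=(H^1_{xx})^{-1}$, so that $\frac2{3L}I\preceq W\preceq\frac2\mu I$. Only client 1 knows $W$, so the clients cannot sketch $W^{1/2}B$. Instead, client 1 estimates $B^\top WB$ from sketches of $B$. Gosset and Smolin (2019) used a related estimator for a single quadratic form.

**The estimator.** Let $s=\lceil C_1\kappa\sqrt{nk}\rceil$ for a large constant $C_1$. Let $S,S'\in\mathbb R^{s\times n}$ have independent $N(0,1/s)$ entries. The server averages $SB$, $S'B$ and $H_{yy}$ and forwards them to client 1, using $O(sk)$ numbers per client. Client 1 lets $\hat\Sigma$ be the symmetric part of

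$$(SB)^\top SWS'^\top(S'B)-H_{yy}.$$

If $s\ge n$, we take $S=S'=I$ instead, which makes the estimate exact. So assume $s<n$.

On a fixed $d$-dimensional subspace, $S$ scales all norms by factors in $1\pm(\sqrt d+4)/\sqrt s$, with probability at least $1-2\mathrm e^{-8}$ (Davidson & Szarek, 2001). Consequently, for fixed matrices $U,V$ with at most $k$ columns,

$$\|U^\top(S^\top S-I)V\|=O(\sqrt{k/s})\,\|U\|\|V\|.$$

Let $Q$ be an orthonormal basis of the range of $B$, and split the error as

$$Q^\top(S^\top SWS'^\top S'-W)Q=Q^\top(S^\top S-I)\,WS'^\top S'Q+Q^\top W(S'^\top S'-I)Q.$$

Condition on $S'$ in the first term, and use $\|S'\|=O(\sqrt{n/s})$ and $\|S'Q\|=O(1)$. With probability at least $0.99$, the error has norm $O(\sqrt{nk}/(s\mu))\le1/(3L)$. This is at most half the smallest eigenvalue of $Q^\top WQ$. Since $\frac23H_{xx}^{-1}\preceq W\preceq2H_{xx}^{-1}$, we obtain $\frac13\Sigma\preceq\hat\Sigma\preceq3\Sigma$.

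**The solve.** We use a block-diagonal preconditioner (Murphy et al., 2000). The matrix $Z=H_{xx}^{-1/2}B\Sigma^{-1/2}$ has norm at most $1$, and

$$\mathcal D^{-1/2}\mathcal H\mathcal D^{-1/2}=\begin{bmatrix}I&0\\Z^\top&I\end{bmatrix}\begin{bmatrix}I&0\\0&-I\end{bmatrix}\begin{bmatrix}I&Z\\0&I\end{bmatrix}.$$

Its singular values thus lie in $[1/4,4]$. The matrix $\hat{\mathcal D}=\mathrm{diag}(H^1_{xx},\hat\Sigma)$ satisfies $\frac13\mathcal D\preceq\hat{\mathcal D}\preceq3\mathcal D$, so the singular values of $\hat{\mathcal D}^{-1/2}\mathcal H\hat{\mathcal D}^{-1/2}$ lie in $[1/12,12]$. Starting from $d=0$, the iteration

$$d\leftarrow d+\tfrac1{144}\hat{\mathcal D}^{-1}\mathcal H\hat{\mathcal D}^{-1}(\nabla f-\mathcal Hd)$$

contracts $\|d-d^*\|_{\hat{\mathcal D}}$ by the factor $1-12^{-4}$. Products with $\mathcal H$ are averages of local products, and client 1 applies $\hat{\mathcal D}^{-1}$. Each iteration therefore takes $O(1)$ rounds with $O(n)$ numbers per client. □

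## Appendix D The proofs of Sect. 5

### D.1 The proof of Lemma 5.2

For a matrix $a$, let $a_i$ be column $i$, let $a_J$ be the columns in $J$, and let $a[r]$ be row $r$. Let $e_i$ be the standard basis vectors of $\mathbb R^k$. Suppose a protocol uses at most $(k-1)\lfloor n/8\rfloor$ bits. We will find a leaf that contains inputs of both types.

**State.** The adversary maintains a node of the protocol, a random pair $(A,B)$, a set $J$ of *live* columns and a set of *pinned* rows. They satisfy three invariants:

- (I1) $(A,B)$ always lies in the rectangle of inputs that reach the node.
- (I2) $A_J=B_J$ always.
- (I3) For each pinned row $r$, both $A[r]$ and $B[r]$ are constant.

Initially $A=B$ is uniform, all columns are live and no row is pinned. Columns outside $J$ are *dead*.

Let $U$ be the constant matrix formed by the pinned rows of $A-B$, and define

$$|w|_U=\min\{\|\lambda\|:U^\top\lambda=w\}.$$

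This is a norm on the row space of $U$, and it is $\infty$ elsewhere. It can only decrease when a row is pinned.

The law of $(A,B)$ is changed in two ways. We may *condition* on an event of probability at least $2^{-b}$, which has *price* $b$. We may also *recouple*, that is, pass to another joint law with the same two marginals, which has price $0$. Both operations preserve (I1) and (I3). An operation of price $b$ multiplies each $\Pr[A=a]$ by at most $2^b$.

**Handles.** A *handle of slope $s$* for column $i$ is a function $\phi$ on the support of $A$ with the following property. Whenever $\phi(a)=\phi(a')$, the matrices $a$ and $a'$ agree on all live columns other than $i$, and

$$\big|(a-a')[r]-(a-a')_{ri}\,e_i\big|_U\le s\quad\text{for every row }r. \tag{11}$$

A handle remains valid under all later operations. Its *guessing probability* is $\max_\psi\Pr[\psi(\phi(A))=A_i]$, which an operation of price $b$ multiplies by at most $2^b$.

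Initially, the map that deletes column $i$ is a handle of slope $0$ and guessing probability $2^{-n}$. We verify at the end that every handle has guessing probability at most $1/4$ when it is used.

**Cleaning.** Consider the event that some row $w$ of $A-B$ has $|w|_U>n$. If its probability is at most $1/2$, condition on its complement and stop. Otherwise, some index $r$ and some values of $A[r]$ and $B[r]$ that form such a row occur with probability at least $1/(2n4^k)$. Condition on these values, pin $r$, and repeat.

A pinned row has $|w|_U\le1$, so no row is pinned twice. After cleaning, every row $w$ of $A-B$ always has $|w|_U\le n$.

**Killing column $i$.** Let $\phi$ be its handle, of slope $s$. We perform four steps.

1. Remove $i$ from $J$ and clean.
2. Draw $A'$ from the law of $A$ given $\phi(A)$, conditionally independently of $(A,B)$. Pass to the pair $(A',B)$. This is a recoupling, and it satisfies (I2).
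3. Condition on $A'_i\ne A_i$. The price is at most $1$, because $A'_i$ is a guess of $A_i$ from $\phi(A)$.
4. Clean again, retaining the old $A$ as an auxiliary variable.

Take any triple $(a,a',b)$ that is still possible. All rows of $a-b$ and of $a'-b$ have $|\cdot|_U\le n$, so all rows of $a-a'$ have $|\cdot|_U\le2n$. Applying (11) to a row in which $a_i$ and $a'_i$ differ gives

$$|e_i|_U\le s+2n. \tag{12}$$

In particular, between kills, $U$ has full column rank on the dead columns and is zero on the live ones.

**Reviewing a live column $i$.** Let $X=A_{J\setminus\{i\}}$, and let $s$ be the slope of the current handle. A review either kills $i$ or gives it a new handle. There are three cases.

*Case 1 (thin kill).* Let $\mathcal T$ be the set of possible matrices $a$ with

$$\Pr[A_i=a_i\mid X=a_{J\setminus\{i\}}]\ge2^{-n/2}.$$

If $\Pr[A\in\mathcal T]\ge1/2$, condition on this event and kill $i$.

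Otherwise, condition on $A\notin\mathcal T$. After this, $A_i$ can be guessed from $X$ with probability at most $2^{1-n/2}$. Consider the recoupling $(A,B')$ in which the two matrices share the columns $X$ and are conditionally independent given $X$. Let $N=A-B'$. Then $N_i\ne0$ with probability at least $3/4$. In that event, let $r_1$ be the first row with $N_{r_1i}\ne0$, and let $u=N_{r_1i}N[r_1]$, so that $u_i=1$. Call $N$ *rich* if $N_i\neq0$ and some row $r_2$ satisfies

$$\big|N[r_2]-N_{r_2i}\,u\big|_U>n. \tag{13}$$

*Case 2 (rich kill).* Suppose $N$ is rich with probability at least $1/4$. Remove $i$ from $J$ and adopt the recoupling. Among rich outcomes, choose the most likely indices $r_1,r_2$ and values of these rows in $A$ and $B'$, and condition on them. The price is at most $\log_2(4n^216^k)$. Pin $r_1$, then pin $r_2$, and then kill $i$.

Just before $r_2$ is pinned, $N[r_1]$ is the only row of $U$ that is nonzero in column $i$. Its coefficient in any representation of $N[r_2]$ is therefore forced. By (13), we have $|N[r_2]|_U>n$ at that moment.

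*Case 3 (renewal).* Otherwise, with probability at least $1/2$, we have $N_i\ne0$ and $N$ is not rich. Hence there is a fixed $u\in\{0,\pm1\}^k$ with $u_i=1$ for which the event

$$\big|N[r]-N_{ri}\,u\big|_U\le n\quad\text{for all }r$$

has probability at least $3^{-k}/2$. By conditional independence, we can replace $B'$ by a suitable function $q(X)$ without lowering this probability. The event then depends on $A$ alone. We keep the original coupling $(A,B)$ and condition on this event.

Now any two possible matrices $a,a'$ with the same value of $X$ satisfy

$$\big|(a-a')[r]-(a-a')_{ri}\,u\big|_U\le2n\quad\text{for all }r. \tag{14}$$

The old handle still has guessing probability below $1$. So there are possible $a,a'$ with the same handle value and $a_i\ne a'_i$, and they have the same $X$. Comparing (11) and (14) on a row where they differ in column $i$ gives $|u-e_i|_U\le s+2n$. By (14), the function $X$ is therefore a handle of slope $s+4n$, and it replaces the old one.

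**Counting pins.** Rows are pinned only while some column $i$ is being made dead. Call the first pinned row that is nonzero in column $i$ *primary*, and call all other pinned rows *extra*. By (12), each dead column has exactly one primary row.

Consider the Gram determinant of the nonzero columns of $U$, which is $1$ when there are none. A primary pin leaves it unchanged, because

$$\det\begin{bmatrix}K+ww^\top&\pm w\\\pm w^\top&1\end{bmatrix}=\det K.$$

An extra row $w$ lies in the row space of $U$ and has $|w|_U>n$. Pinning it multiplies the determinant by $1+|w|_U^2>n^2$. If $t$ columns are dead, Hadamard's inequality bounds the determinant by $n^t$. So there are at most $t/2$ extra pins. Each rich kill contains an extra pin, so there are at most $t/2$ rich kills.

**The schedule.** A *sweep* reviews each live column once. At most $3k/2$ rows are ever pinned, so the price of a sweep is $O(k(k+\log n))$. For $n\ge Ck^2$ this is at most $n/8$. The same bound holds for killing all remaining columns.

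The adversary runs $k-1$ phases. In each phase it follows the protocol for $\lfloor n/8\rfloor$ bits, or until a leaf, always conditioning on the more likely bit. It then performs a sweep. Each phase has price at most $n/4$.

A handle created in one sweep is last used in the next sweep, or in the final kills below. The price paid in between is at most $3n/8$. Its guessing probability is thus at most $2^{1-n/2+3n/8}\le1/4$, as required.

To count thin kills, define

$$D=n|J|+\log_2\max_z\Pr[A_J=z]\ \ge0.$$

Initially $D=0$. An operation of price $b$ raises $D$ by at most $b$, and removing a column from $J$ does not raise it. In Case 1, each value of $X$ that survives had probability at most $2^{n/2}\max_z\Pr[A_J=z]$ before the conditioning. Apart from its price, a thin kill therefore lowers $D$ by at least $n/2$. Hence there are at most $(k-1)/2$ thin kills.

After the last phase, the number $t$ of dead columns satisfies $t\le(k-1)/2+t/2$, so $t\le k-1$. The protocol is at a leaf and some column is live. By (I1) and (I2), this leaf contains an input of type (i).

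Now kill all remaining columns. Every slope is at most $4n(k-1)$, so (12) gives $|e_j|_U\le4nk$ for all $j$. For every $y\in\mathbb R^k$ and every possible pair $(A,B)$,

$$|y_j|\le|e_j|_U\|Uy\|\le4nk\,\|(A-B)y\|.$$

Thus $\sigma_{\min}(A-B)\ge1/(4nk^{3/2})$, and the same leaf contains an input of type (ii). This is a contradiction. □

### D.2 The proof of Theorem 5.1

Write $n=n_x$ and $k=n_y$.

**Randomized protocols.** Give every client $\frac12\|x\|^2-\frac12\|y\|^2$, and add $-m\langle b,x\rangle$ at client 1, where $b$ is uniform on $\{0,1\}^n$. An $\epsilon$-solution satisfies $\|\hat x-b\|^2\le2\epsilon$, so it determines $b$. Fix the random bits so that the protocol succeeds for at least two thirds of the vectors $b$. These vectors produce distinct transcripts on the link of client 1, so the cost is $\Omega(n)$. This also proves the deterministic bound for $k=1$.

**Deterministic protocols.** Let $k\ge2$, and set

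$$\sigma=\frac1{4nk^{3/2}},\qquad\beta=\frac{\sigma^2}{4\sqrt k},\qquad y_0=\frac{\mathbf 1}{\sqrt k}.$$

Give every client $\frac12\|x\|^2-\frac\beta2\|y-y_0\|^2$. Add $m\,x^\top Ay$ at client 1 and $-m\,x^\top By$ at client 2. Assumption 2.1 holds with $L=\mu=1$ and $G=mn$. With $N=A-B$,

$$\min_xf(x,y)=-\tfrac12\|Ny\|^2-\tfrac\beta2\|y-y_0\|^2.$$

This function is $\beta$-strongly concave. Its maximizer is $y^*=\beta(N^\top N+\beta I)^{-1}y_0$, which lies in the unit ball.

If column $j$ of $N$ is zero, then $y^*_j=1/\sqrt k$. If $\sigma_{\min}(N)\ge\sigma$, then $\|y^*\|\le\beta/\sigma^2=1/(4\sqrt k)$. For large $C$ we have $\epsilon\le n^{-5}\le\beta/(32k)$, so every $\epsilon$-solution satisfies $\|\hat y-y^*\|\le1/(4\sqrt k)$. Hence $\|\hat y\|$ distinguishes the two cases of Lemma 5.2.

Alice simulates client 1. Bob simulates the server and all other clients, and announces the answer with one more bit. By Lemma 5.2, the link of client 1 carries $\Omega(nk)$ bits. □
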